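\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\usepackage[all]{xy}

\def\Br{\operatorname{Br}}
\def\sh{\operatorname{sh}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Configuration spaces and subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The stability theorem for branch points is controlled by the Hausdorff distance between the configuration spaces of $k$ distinct points of two data sets. We find the asymptotic value of this distance for a random subsample of uniform data on a flat torus. It is asymptotic to the ordinary Hausdorff distance until $k$ passes a critical multiple of $\log n$, and this multiple is positive precisely in dimension at least three, or in dimension two when more than half of the data is kept. For two independent planar samples, the two distances are asymptotic if and only if $\log k = o((\log n)^{2/3})$.
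\end{abstract}

\section*{Introduction}

The subject of this paper is the size of the error term in Jardine's stability theorem for branch points \cite{branch}, when the data are random.
\medskip

Let $X$ be a data set, meaning a finite subset of a metric space $Z$. The vertices of the degree Rips complex $L_{s,k}(X)$ are the points of $X$ that have at least $k$ other points of $X$ within distance $s$. Its simplices are the sets of vertices of diameter at most $s$. For fixed $k$, the sets $\pi_{0}L_{s,k}(X)$ form the HDBSCAN tree $\Gamma_{k}(X)$. The births and mergers in this tree form the branch point tree $\Br_{k}(X)$.

The configuration space $X^{k}_{dis} \subset Z^{k}$ consists of the $k$-tuples of distinct points of $X$. We give $Z^{k}$ the maximum metric. This is the smallest of the usual product metrics, so it gives the strongest form of the theorem below. For data sets $X$ and $Y$ with at least $k$ points, set
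\begin{equation*}
  \delta_{k} = \delta_{k}(X,Y) = d_{H}(X^{k}_{dis},Y^{k}_{dis}).
\end{equation*}

\begin{theorem}[Jardine \cite{branch}, \cite{persist}]\label{th:J}
If $X \subset Y$ and $\delta_{k+1}(X,Y) < r$, then there are functions $\theta$, natural in $s$, for which the diagram
\begin{equation}\label{eq:int}
  \xymatrix{
    \pi_{0}L_{s,k}(X) \ar[r] \ar[d] & \pi_{0}L_{s+2r,k}(X) \ar[d] \\
    \pi_{0}L_{s,k}(Y) \ar[r] \ar[ur]^{\theta} & \pi_{0}L_{s+2r,k}(Y)
  }
\end{equation}
commutes. They induce a homotopy commutative diagram of the same shape for the trees $\Br_{k}(X)$ and $\Br_{k}(Y)$.
\end{theorem}

The numbers $\delta_{k}$ increase with $k$, starting from the Hausdorff distance $\delta_{1}$ that controls the Rips stability theorem. One can therefore ask what the passage to configuration spaces costs. For typical data, how large can $k$ be before $\delta_{k}$ leaves $\delta_{1}$, and how does it grow afterwards?

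The two ends of the sequence have been studied for random data. Higgs, Penrose and Yang \cite{HPY} found the limit law for the directed Hausdorff distance between two samples. If $X$ and $Y$ both have $n$ points, then $\delta_{n}$ is their bottleneck matching distance. For independent uniform samples it has order $n^{-1/2}(\log n)^{3/4}$ in the plane \cite{LS}, and order $(\log n/n)^{1/d}$ in dimensions $d \geq 3$ \cite{SY}; see \cite{GS} for general densities and \cite{COPW} for recent work on the planar problem. We know of no earlier estimates between the two ends. Other stability results for degree Rips clusters either let the density parameter move \cite{BL}, \cite{RS}, or are deterministic statements about layers \cite{Adamyk}, \cite{layers}.
\medskip

We work in the flat torus $\mathbb{R}^{d}/\mathbb{Z}^{d}$, and write $\omega$ for the volume of the Euclidean unit ball. Fix $0<p<1$ and put $q=(1-p)/p$. Let $Y$ be a Poisson process of intensity $n/p$, and form $X \subset Y$ by keeping each point independently with probability $p$. Then $X$ and $U = Y \setminus X$ are independent Poisson processes, of intensities $n$ and $qn$. All limits are taken as $n \to \infty$, and $k$ may depend on $n$. An event holds {\it with high probability} if its probability tends to $1$.

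The answer is expressed through a problem in five real variables. Set
\begin{equation*}
  H(u,a) = u\log (u/a) - u + a,
\end{equation*}
with $H(0,a)=a$, and $H(u,0)=\infty$ for $u>0$. A {\it profile} is a tuple $(t,\rho,u,v,w)$ of non-negative numbers with $u \geq w$. Its {\it size} is $v+w$, and its {\it cost} is
\begin{equation*}
  I = H(u,qt^{d}) + H(v,t^{d}) + H(w,(t+\rho)^{d}-t^{d}).
\end{equation*}
One should think of a ball of radius $t$ that holds $u$ discarded points and $v$ kept points, inside a shell of width $\rho$ that holds $w$ kept points. Define
\begin{align*}
  \Phi(\beta,c) &= \max\ \{ \rho^{d} : v+w \leq \beta,\ I \leq c \},\\
  \beta_{\ast} &= \inf\ \{ v+w : t>0,\ \rho = 1,\ I \leq 1 \}.
\end{align*}

\begin{theorem}\label{th:law}
If $1 \leq k = o(n)$, then
\begin{equation*}
  \frac{n\omega\, \delta_{k}(X,Y)^{d}}{\Phi(k,\log n)} \to 1
\end{equation*}
in probability. In particular, $n\omega\delta_{k}^{d} \sim \log n$ if $k = o(\log n)$, and $n\omega\delta_{k}^{d} \sim (1-p^{1/d})^{d}k$ if $k/\log n \to \infty$.
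\end{theorem}

Between these two regimes there is a sharp threshold.

\begin{theorem}\label{th:thr}
The number $\beta_{\ast}$ is finite. It is positive if and only if $d \geq 3$, or $d=2$ and $p > 1/2$. Suppose that $1 \leq k = o(n)$.
\begin{itemize}
\item[1)] If $\liminf k/\log n > \beta_{\ast}$, then there is an $\eta>0$ such that $\delta_{k} \geq (1+\eta)\delta_{1}$ with high probability.
\item[2)] If $\limsup k/\log n < \beta_{\ast}$ and $d \geq 3$, then $\delta_{k}=\delta_{1}$ with high probability.
\item[3)] If $\limsup k/\log n < \beta_{\ast}$ and $d=2$, then $n(\delta_{k}^{2}-\delta_{1}^{2})$ is bounded in probability.
\end{itemize}
\end{theorem}

Thus, for $d \geq 3$ and densities below the threshold, Theorem \ref{th:J} holds with high probability under the hypothesis $d_{H}(X,Y)<r$ alone.

These numbers can be compared with the trees themselves. Write $\sh_{k}(X,Y)$ for the infimum of the shifts that can replace $2r$ in the diagram (\ref{eq:int}). Theorem \ref{th:J} says that $\sh_{k} \leq 2\delta_{k+1}$. Away from the critical scale, this bound is asymptotically twice the truth.

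\begin{theorem}\label{th:shift}
Suppose that $d \geq 2$, and either that $k=o(\log n)$, or that $k/\log n \to \infty$ and $k = o(n)$. Then $\sh_{k}(X,Y)/\delta_{k+1}(X,Y) \to 1$ in probability.
\end{theorem}

The distance $\delta_{k+1}$ also controls an interleaving of trees when neither data set contains the other (see the Remark in Section 1). For independent samples, the cited results show that the two ends of the sequence $\delta_{k}$ have the same order if $d \geq 3$, but not if $d=2$. We locate the planar transition.

\begin{theorem}\label{th:plane}
Let $X$ and $X'$ be independent Poisson processes of intensity $n$ in $\mathbb{R}^{2}/\mathbb{Z}^{2}$, and suppose that $1 \leq k \leq n/2$.
\begin{itemize}
\item[1)] With high probability, $\sqrt{n}\,\delta_{k}(X,X')$ lies between two positive absolute multiples of $(\log n)^{1/2} + (\log k)^{3/4}$.
\item[2)] The ratio $\delta_{k}(X,X')/\delta_{1}(X,X')$ tends to $1$ in probability if and only if $\log k = o((\log n)^{2/3})$.
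\end{itemize}
\end{theorem}

The proofs use Hall's theorem to turn $\delta_{k}$ into an isoperimetric problem. The discretization and large deviation methods of Section 2 are those of the theory of random geometric graphs \cite{Penrose}. Section 4 takes the matching theorems of Leighton and Shor as input. The scale at which $\log k$ is the $4/3$ power of the radius, which appears there, also occurs in the work of Ding and Wirth on the random field Ising model \cite{DW}. Only uniform Poisson data on a torus are treated, and $\sh_{k}$ is not determined for $k$ of order $\log n$.

\section{Obstructions and profiles}

Write $X(A)$ for the number of points of $X$ in a region $A$, and $A^{+r}$ for the closed $r$-neighbourhood of $A$. A finite set is {\it $r$-connected} if the graph that joins its points at distance at most $r$ is connected.

An {\it $r$-obstruction} from $Y$ to $X$ is a subset $S \subset Y$ such that $X(S^{+r}) < \#S$.

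\begin{lemma}\label{lem:hall}
The relation $\delta_{k}(X,Y) \leq r$ holds if and only if there is no $r$-obstruction with at most $k$ points, from $Y$ to $X$ or from $X$ to $Y$. Every $r$-obstruction contains one that is $2r$-connected.
\end{lemma}

\begin{proof}
A tuple of $Y^{k}_{dis}$ is within $r$ of $X^{k}_{dis}$ if and only if its entries can be matched to distinct points of $X$ at distance at most $r$. By Hall's theorem, this means that no set of its entries is an obstruction. Every subset of $Y$ with at most $k$ points lies in such a tuple.

The $2r$-connected components of an obstruction have disjoint $r$-neighbourhoods, so one of them is an obstruction.
\end{proof}

For graphs, this condition is known as defensive domination \cite{FP}. If $X \subset Y$, there are no obstructions from $X$ to $Y$, and every obstruction from $Y$ to $X$ has a point outside $X$.
\medskip

\noindent
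{\bf Remark}:\ The construction of $\theta$ in \cite{persist} applies to any pair with $\delta_{k+1}(X,X') \leq r$. List $y \in X'$ followed by its $k$ nearest neighbours, choose a tuple of $X^{k+1}_{dis}$ within $r$ of this list, and send $y$ to its first entry. This defines simplicial maps $L_{s,k}(X') \to L_{s+2r,k}(X)$, and there are similar maps in the other direction. Each composite moves vertices by at most $2r$, so it agrees with the inclusion on path components.
\medskip

We use the following standard estimates. If $N$ is Poisson with mean $ma$, then
\begin{equation}\label{eq:cher}
  \PP(N \geq mu) \leq e^{-mH(u,a)}\ \ (u \geq a), \qquad \PP(N \leq mu) \leq e^{-mH(u,a)}\ \ (u \leq a).
\end{equation}
If $a>0$ is fixed, $m \to \infty$ and $j/m \to u$, then Stirling's formula gives
\begin{equation}\label{eq:stir}
  \PP(N=j) = e^{-mH(u,a)+o(m)}.
\end{equation}
If $N$ and $N'$ are independent Poisson variables with means $0<a \leq b$, then Markov's inequality for $(a/b)^{(N'-N)/2}$ gives
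\begin{equation}\label{eq:two}
  \PP(N' \leq N) \leq \exp(-(\sqrt{b}-\sqrt{a})^{2}).
\end{equation}
The function $H$ is convex, lower semicontinuous and homogeneous of degree one, and $H(u,a) \geq (\sqrt{u}-\sqrt{a})^{2}$.

To {\it scale} a profile by $\lambda>0$ is to multiply $t^{d},\rho^{d},u,v,w$ by $\lambda$. This multiplies the size and the cost by $\lambda$. A profile of finite cost with $t=0$ has $u=v=w=0$ and cost $\rho^{d}$.

\begin{lemma}\label{lem:phi}
The profiles of size at most $\beta$ and cost at most $c$ form a compact set. The function $\Phi$ is continuous on $[0,\infty)^{2}$, non-decreasing in each variable and homogeneous of degree one, and
\begin{equation*}
  \Phi(0,c) = c, \qquad \Phi(\beta,0) = (1-p^{1/d})^{d}\beta.
\end{equation*}
\end{lemma}

\begin{proof}
The lower bound for $H$ and the triangle inequality in $\mathbb{R}^{2}$ give
\begin{equation}\label{eq:bdd}
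  (t+\rho)^{d/2} \leq \sqrt{v+w} + \sqrt{I}, \qquad \sqrt{u} \leq \sqrt{qt^{d}} + \sqrt{I}.
\end{equation}
The cost is lower semicontinuous, so we have compactness, and $\Phi$ is well defined and upper semicontinuous. Monotonicity is clear, and homogeneity follows by scaling. If $\lambda<1$, then all $(\beta',c')$ near $(\beta,c)$ satisfy $\Phi(\beta',c') \geq \Phi(\lambda\beta,\lambda c) = \lambda\Phi(\beta,c)$. Thus $\Phi$ is lower semicontinuous.

A profile of size $0$ has cost at least $(t+\rho)^{d}$, with equality if $t=u=0$. A profile of cost $0$ has $u=qt^{d}$, $v=t^{d}$ and $v+w=(t+\rho)^{d}$. For such a profile the constraints say that $(t+\rho)^{d} \leq \min(t^{d}/p,\beta)$. The two formulas follow.
\end{proof}

\begin{lemma}\label{lem:beta}
The number $\beta_{\ast}$ is finite, and it is positive if and only if $d \geq 3$, or $d=2$ and $q<1$. We have $\Phi(\beta,1)=1$ for $\beta \leq \beta_{\ast}$, and $\Phi(\beta,1)>1$ for $\beta > \beta_{\ast}$.
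\end{lemma}

\begin{proof}
Take $\rho=1$ and $t>0$, and write $a=t^{d}$ and $g = (1+t)^{d}-t^{d}$. The cost is strictly convex in $(u,v,w)$. Its minimizer subject to $u \geq w$ is $(\sqrt{qag},a,\sqrt{qag})$ if $g \geq qa$, and is $(qa,a,g)$ otherwise. The minimizer depends continuously on $t$, and the minimum is
\begin{equation*}
  I_{0}(t) = \max(\sqrt{g}-\sqrt{qa},0)^{2}.
\end{equation*}
Hence $I_{0}(t)-1$ has the sign of $\chi(t)-\sqrt{q}$, where $\chi(t) = (\sqrt{g}-1)t^{-d/2}$.

If $d=1$ then $\chi=0$. If $d \geq 2$, the identity $tg' = dg - d(1+t)^{d-1}$ gives
\begin{equation*}
  t^{1+d/2}\chi'(t) = \frac{d}{2}\Big(1 - \frac{(1+t)^{d-1}}{\sqrt{g}}\Big) < 0,
\end{equation*}
because $g < (1+t)^{d} \leq (1+t)^{2d-2}$. Also $\chi(t) \to 0$ as $t \to \infty$, while $\chi(0+)$ is $1$ for $d=2$ and $\infty$ for $d \geq 3$. There is therefore a number $t_{0} \geq 0$ such that $I_{0}>1$ on $(0,t_{0})$ and $I_{0}<1$ on $(t_{0},\infty)$. It is positive exactly when $d \geq 3$, or $d=2$ and $q<1$.

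The minimizers for $t>t_{0}$ show that $\beta_{\ast}$ is finite. If $t_{0}=0$, their sizes tend to $0$ with $t$, so that $\beta_{\ast}=0$. If $t_{0}>0$, then (\ref{eq:bdd}) gives $\sqrt{\beta_{\ast}} \geq (1+t_{0})^{d/2}-1 > 0$.

Suppose that $\beta>\beta_{\ast}$, and choose a profile with $t>0$, $\rho=1$, $I \leq 1$ and size less than $\beta$. We can arrange that $I<1$. Indeed, if $I>I_{0}(t)$, move $(u,v,w)$ slightly towards the minimizer. If $I=I_{0}(t)=1$, then $t=t_{0}$, and we pass to the minimizer for a slightly larger $t$. Scaling by a number slightly larger than $1$ now shows that $\Phi(\beta,1)>1$.

Conversely, suppose that $\Phi(\beta,1) = \lambda>1$. Then $\beta>0$, and a maximizing profile has $t>0$. Scaling it by $1/\lambda$ gives $\beta_{\ast} \leq \beta/\lambda < \beta$. Finally, $\Phi(\beta,1) \geq \Phi(0,1)=1$ for all $\beta$.
\end{proof}

\section{Subsamples and thresholds}

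Let $m$ be a parameter with $\log n \leq m = o(n)$. Multiply the metric of the torus by $(n\omega/m)^{1/d}$, and normalize the volume $|A|$ so that a ball of radius $t$ has volume $t^{d}$. We call these the {\it $m$-units}. In these units, $X(A)$ and $U(A)$ have means $m|A|$ and $qm|A|$. The torus has volume $n/m \to \infty$, so that sets of bounded diameter can be treated as subsets of $\mathbb{R}^{d}$. The Brunn--Minkowski inequality reads
\begin{equation}\label{eq:BM}
  |A^{+\rho}| \geq (t+\rho)^{d} \quad \text{if $|A| = t^{d}>0$.}
\end{equation}

For fixed $\epsilon>0$, divide the torus into congruent cubes of diameter between $\epsilon/2$ and $\epsilon$, and call them {\it $\epsilon$-cells}. There are $O(n)$ unions of cells with diameter below any given bound.

\begin{lemma}\label{lem:diam}
Fix $\rho,\rho_{1},\beta>0$, and suppose that $k \leq \beta m$. There is a constant $D$ such that, with high probability, every $\rho_{1}$-connected set $S$ with $X(S^{+\rho})<k$ has diameter at most $D$.
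\end{lemma}

\begin{proof}
Choose a constant $M$ such that $M$ of the $\rho$-cells have total volume at least $(\sqrt{\beta}+2)^{2}$, and set $D=M(\rho+\rho_{1})$. By (\ref{eq:cher}), a union of $M$ cells has fewer than $k$ points of $X$ with probability at most $e^{-4m} \leq n^{-4}$. With high probability this happens for no such union of diameter at most $D$.

If a $\rho_{1}$-connected set $S$ meets at least $M$ cells, then it meets $M$ cells whose union has diameter at most $D$, and this union lies in $S^{+\rho}$. If it meets fewer cells, then its diameter is at most $D$.
\end{proof}

Write $E(A,\rho)$ for the event
\begin{equation*}
  X(A^{+\rho}) < \min(k,Y(A)).
\end{equation*}
If it occurs, then any $X(A^{+\rho})+1$ points of $Y \cap A$ form a $\rho$-obstruction, so that $\delta_{k}>\rho$. Conversely, let $S$ be a $\rho$-obstruction with at most $k$ points, and let $A$ be the union of the $\epsilon$-cells that meet $S$, where $\epsilon<\rho$. Then $A^{+(\rho-\epsilon)} \subset S^{+\rho}$, and so $E(A,\rho-\epsilon)$ occurs.

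\begin{lemma}\label{lem:one}
Suppose that $A$ has bounded diameter and volume $t^{d}>0$. If all profiles $(t,\rho,u,v,w)$ of size at most $k/m$ have cost at least $c$, then
\begin{equation*}
  \PP(E(A,\rho)) \leq (k+1)^{2}e^{-cm}.
\end{equation*}
\end{lemma}

\begin{proof}
By (\ref{eq:BM}), there is a set $G \subset A^{+\rho} \setminus A$ of volume $(t+\rho)^{d}-t^{d}$. The event implies that $X(A)+X(G) \leq k$ and $U(A) \geq X(G)$. There are at most $(k+1)^{2}$ possible values $(mv,mw)$ for the pair $(X(A),X(G))$. For each of them, put $u = \max(w,qt^{d})$ and apply (\ref{eq:cher}) to the three independent counts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
Take $m = k+\log n$. By passing to subsequences, we can assume that $k/m \to \beta$ and $(\log n)/m \to c$, where $\beta+c=1$. Write $\Phi(\beta,c)=R^{d}$. By Lemma \ref{lem:phi}, $R>0$, and it is enough to show that $\delta_{k} \to R$ in $m$-units.
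\medskip

\noindent
1)\ Suppose that $\rho>R$. Choose $\epsilon>0$ and $\eta>0$ such that $\rho-\epsilon>R$ and $(\rho-\epsilon)^{d} > \Phi(\beta+\eta,c+\eta)$. If $\delta_{k}>\rho$, there is a $2\rho$-connected $\rho$-obstruction with at most $k$ points. By Lemma \ref{lem:diam} we can assume that its diameter is bounded. Then $E(A,\rho-\epsilon)$ occurs for one of $O(n)$ unions $A$ of $\epsilon$-cells. By Lemma \ref{lem:one}, the probability of this is at most
\begin{equation*}
  O(n)(k+1)^{2}e^{-(c+\eta)m} = e^{-\eta m+o(m)} \to 0.
\end{equation*}

\noindent
2)\ Suppose that $0<\rho<R$. We show that, with high probability, $E(A,\rho)$ occurs for some ball $A$.

If $c=0$, then $R=1-p^{1/d}$. Let $A$ have radius $p^{1/d}$. Then $Y(A)/m$ and $k/m$ tend to $1$, while $X(A^{+\rho})/m$ tends to $(p^{1/d}+\rho)^{d}<1$.

If $c>0$, then $m=O(\log n)$, and the torus contains $e^{cm+o(m)}$ disjoint balls of any fixed radius. By independence, it suffices to find $t>0$ and $c'<c$ such that $\PP(E(A,\rho)) \geq e^{-c'm+o(m)}$ for a ball $A$ of radius $t$.

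If $\rho^{d}<c$, choose $t$ with $c' = (t+\rho)^{d}<c$, and require that $X(A^{+\rho})=0$ and $U(A) \geq 1$. Otherwise $R^{d}>c$, so that $\beta>0$ and a maximizing profile has $t>0$. Scale it down to a profile $(t,\rho,u,v,w)$, which has size less than $\beta$ and cost $c'<c$. Require that
\begin{equation*}
  U(A) = \lfloor mu \rfloor +1, \qquad X(A) = \lfloor mv \rfloor, \qquad X(A^{+\rho}\setminus A) = \lfloor mw \rfloor.
\end{equation*}
These conditions imply $E(A,\rho)$ for large $n$, and (\ref{eq:stir}) gives their probability.
\end{proof}

Lemma \ref{lem:beta} and Theorem \ref{th:law} give all of Theorem \ref{th:thr} except for statements 2) and 3). For those we need to exclude obstructions that are only slightly more expensive than a single point.

\begin{lemma}\label{lem:fine}
Take $m=\log n$, and suppose that $k \leq \beta m$ with $0<\beta<\beta_{\ast}$. Fix a real number $x$, and define $\rho$ by $m\rho^{d}=m+x$. Let $O_{x}$ be the event that there is a $3$-connected $\rho$-obstruction $S$ with $2 \leq \#S \leq k$.

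If $d \geq 3$, then $\PP(O_{x}) \to 0$. If $d=2$, then $\limsup \PP(O_{x}) \leq Ce^{-x}$, where $C$ does not depend on $x$.
\end{lemma}

\begin{proof}
Since $\beta_{\ast}>0$, either $d \geq 3$, or $d=2$ and $q<1$. There is a constant $\kappa>0$ such that
\begin{equation}\label{eq:balls}
  |A^{+\rho'}| \geq \rho'^{\,d} + \kappa\Delta
\end{equation}
whenever $1/2 \leq \rho' \leq 2$, $\Delta \leq 1$, and $A$ has two points at distance at least $\Delta$. To see this, consider the union of the two balls centred at these points.

The obstruction $S$ contains a point $y \in U$. Write $U'=U \setminus \{y\}$, and let $\Delta(S)$ be the largest distance from $y$ to a point of $S$. If $A$ and $G$ are disjoint subsets of $S^{+\rho}$ with $S \subset A$, then $X(A)+X(G) < \#S \leq X(A)+U'(A)+1$. Thus
\begin{equation}\label{eq:palm}
  X(G) \leq U'(A).
\end{equation}
By the Mecke formula \cite{LP}, the expected number of $y \in U$ for which $(y,X,U')$ has a given translation invariant property is $qn$ times the probability of that property, computed with $y$ fixed and $U'$ distributed as $U$.

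Fix an integer $J \geq 0$. A small constant $\Delta_{0}>0$, independent of $x$ and $J$, is chosen in step 2).
\medskip

\noindent
1)\ Suppose that $\Delta(S) \leq 2^{J}/m$. Let $A$ be the ball of radius $2^{J}/m$ about $y$, and let $G$ be the rest of the ball of radius $\rho$. Then (\ref{eq:palm}) holds, and $X(A)+U'(A) \geq 1$ because $\#S \geq 2$.

Write $\alpha = m|A| = 2^{Jd}m^{1-d}$. For large $n$ and all $i \geq 0$ we have $\PP(X(G) \leq i) \leq e^{-m-x+\alpha}(2m)^{i}$. Sum over the values $i$ of $U'(A)$, using $X(A) \geq 1$ when $i=0$. The expected number of points $y$ in this case is then at most
\begin{equation*}
  qe^{-x+\alpha}(\alpha + e^{2qm\alpha}-1).
\end{equation*}
This tends to $0$ if $d \geq 3$. If $d=2$ and $J=0$, its limit is at most $qe^{2q}e^{-x}$.
\medskip

\noindent
2)\ Suppose that $2^{J}/m < \Delta(S) \leq \Delta_{0}$. Choose $j>J$ such that $\Delta = 2^{j}/m$ satisfies $\Delta/2 < \Delta(S) \leq \Delta$. Take a grid of cubes of diameter $\epsilon\Delta$ based at $y$, where $\epsilon<1$ is a small constant, and let $A$ be the union of the cubes that meet $S$. Given $y$ and $j$, the number of possibilities for $A$ is bounded in terms of $\epsilon$ and $d$.

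Put $\rho'=\rho-\epsilon\Delta$ and $G = A^{+\rho'} \setminus A$, so that (\ref{eq:palm}) holds. Write $|A|=t^{d}$, where $t \leq 2\Delta$, and set $\mu = \max(\kappa\Delta/2,\, d\cdot t)$.

Let $\zeta>0$ be given. If $\epsilon$ and $\Delta_{0}$ are small enough and $n$ is large, then (\ref{eq:BM}) and (\ref{eq:balls}) give
\begin{equation*}
  |G| \geq \rho^{d} + \mu - \zeta\Delta.
\end{equation*}
Since $|G| \leq (\rho+2\Delta)^{d}$, we can also arrange that
\begin{equation*}
  2\sqrt{q|A||G|} \leq
  \begin{cases}
    \zeta\Delta & \text{if $d \geq 3$,}\\
    \sqrt{q}\,\mu + \zeta\Delta & \text{if $d=2$.}
  \end{cases}
\end{equation*}
Recall that $q<1$ if $d=2$. A small enough choice of $\zeta$ therefore gives a constant $\kappa'>0$ such that
\begin{equation*}
  (\sqrt{|G|}-\sqrt{q|A|})^{2} \geq \rho^{d}+\kappa'\Delta.
\end{equation*}
By (\ref{eq:two}), the expected number of points $y$ in this case is at most
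\begin{equation*}
  C_{1}e^{-x}\sum_{j>J}\exp(-\kappa'2^{j}),
\end{equation*}
where $C_{1}$ depends only on $d$ and $q$.
\medskip

\noindent
3)\ Suppose that $\Delta(S)>\Delta_{0}$. By Lemma \ref{lem:diam}, applied with radius $1/2$, we can assume that $S$ has bounded diameter. Choose $t_{1}>0$ and $0<\eta<1/4$ so small that
\begin{equation}\label{eq:thin}
  \sqrt{(1-2\eta)^{d}+\kappa\Delta_{0}-t_{1}^{d}} - \sqrt{qt_{1}^{d}} \geq \sqrt{1+\eta}.
\end{equation}
Since $\beta<\beta_{\ast}$, no profile with $t \geq t_{1}$ and shell width $1$ has size at most $\beta$ and cost at most $1$. By compactness we can decrease $\eta$ so that every profile with $t \geq t_{1}$, shell width $1-2\eta$ and size at most $\beta$ has cost greater than $1+\eta$.

Let $A$ be the union of the $\eta$-cells that meet $S$. Then $E(A,1-2\eta)$ occurs, if $n$ is large. If $|A| \leq t_{1}^{d}$, this event has probability at most $n^{-1-\eta}$, by (\ref{eq:two}), (\ref{eq:balls}) and (\ref{eq:thin}). If $|A| \geq t_{1}^{d}$, it has probability at most $(k+1)^{2}n^{-1-\eta}$, by Lemma \ref{lem:one}. There are $O(n)$ sets $A$, so the probability of this case tends to $0$.
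\medskip

To finish, let $J \to \infty$ after $n \to \infty$ if $d \geq 3$, and take $J=0$ if $d=2$.
\end{proof}

The distance $\delta_{1}$ is the largest distance from a point of $U$ to $X$. For $d \geq 2$ and in the original units, Higgs, Penrose and Yang show that
\begin{equation}\label{eq:gumbel}
  \PP(n\omega\delta_{1}^{d}-\log n \leq x) \to \exp(-qe^{-x}).
\end{equation}
See Theorem 2.1 of \cite{HPY}, and the discussion of the torus that follows it.

\begin{proof}[Proof of Theorem \ref{th:thr}, statements 2) and 3)]
Use the notation of Lemma \ref{lem:fine}.

Suppose that $d \geq 3$. If $\delta_{k}>\delta_{1}$, there is a $2\delta_{1}$-connected $\delta_{1}$-obstruction with at most $k$ points, and it is not a single point. If also $\rho \leq \delta_{1} \leq 3/2$, then $O_{x}$ occurs. It follows from (\ref{eq:gumbel}) that $\limsup \PP(\delta_{k}>\delta_{1}) \leq \exp(-qe^{-x})$. Now let $x \to -\infty$.

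Suppose that $d=2$. If $\delta_{k}>\rho$, then $\delta_{1}>\rho$ or $O_{x}$ occurs. Therefore $\limsup \PP(\delta_{k}>\rho) \leq (q+C)e^{-x}$. Together with (\ref{eq:gumbel}) and the relation $\delta_{k} \geq \delta_{1}$, this gives statement 3).
\end{proof}

\section{Shifts of trees}

Suppose that $L_{s,k}(Y)$ is empty for $s<s_{0}$, and that $L_{s,k}(X)$ and $L_{s,k}(Y)$ are non-empty and connected for $s \geq s_{1} \geq s_{0}$. Then
\begin{equation}\label{eq:triv}
  \sh_{k}(X,Y) \leq s_{1}-s_{0},
\end{equation}
because with this shift every function in (\ref{eq:int}) has an empty source or a one-point target.

We also use Penrose's theorem \cite{Pen97} that, for $d \geq 2$ and $\eta>0$, a Poisson process of intensity $n$ in the torus is $(1+\eta)(\log n/n\omega)^{1/d}$-connected with high probability.

\begin{proof}[Proof of Theorem \ref{th:shift}]
Fix a small number $\eta>0$.
\medskip

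\noindent
1)\ Suppose that $k/\log n \to \infty$, and take $m=k$. Then $\delta_{k+1} \to 1-p^{1/d}$ by Theorem \ref{th:law}. By the Mecke formula and (\ref{eq:cher}), with high probability $L_{1-\eta,k}(X)$ is empty and every point of $X$ is a vertex of $L_{1+\eta,k}(X)$. The latter complex is connected, by Penrose's theorem. The same holds for $Y$, with the scales multiplied by $p^{1/d}$.

No function maps a non-empty set to the empty set. This fact and (\ref{eq:triv}) give
\begin{equation*}
  (1-\eta)-(1+\eta)p^{1/d} \leq \sh_{k} \leq (1+\eta)-(1-\eta)p^{1/d}.
\end{equation*}

\noindent
2)\ Suppose that $k=o(\log n)$, and take $m=\log n$. Then $\delta_{k+1} \to 1$. The expected number of points of $X$ that are not vertices of $L_{1+\eta,k}(X)$ is at most $n^{1-(1+\eta)^{d}+o(1)}$, and the same bound holds for $Y$. Penrose's theorem and (\ref{eq:triv}), with $s_{0}=0$, give $\sh_{k} \leq 1+\eta$ with high probability.

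Now take balls $B_{0},\dots,B_{N}$ of radius $\eta$, with centres spaced $3\eta$ apart on a line, where $N = \lceil 1/\eta \rceil$. Require that each $B_{i}$ has more than $k$ points of $U$, and that $B_{0}$ and $B_{N}$ have more than $k$ points of $X$. Require also that the ball of radius $1-\eta$ concentric with $B_{0}$ has no point of $X$ outside $B_{0}$. The probability of all this is at least $(1-o(1))n^{-(1-\eta)^{d}}$. There is room for $n^{1-o(1)}$ independent trials, so one of them succeeds with high probability.

The points of $X$ in $B_{0}$ and $B_{N}$ are then vertices of $L_{5\eta,k}(X)$, and they lie in one component of $L_{5\eta,k}(Y)$. The two groups lie in different components of $L_{s,k}(X)$ for $5\eta \leq s<1-2\eta$. The upper triangle of (\ref{eq:int}) forces $\sh_{k} \geq 1-7\eta$.
\end{proof}

\section{Independent samples in the plane}

Rescale so that $X$ and $X'$ have intensity $1$ in a flat torus of area $n$. In this section $|A|$ is ordinary area, and $C$ denotes an absolute constant that can change from line to line. Applying (\ref{eq:gumbel}) in both directions, with $q=1$, shows that $\pi\delta_{1}^{2}/\log n \to 1$ in probability.

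We need three published results.
\begin{itemize}
\item[a)] (Leighton--Shor \cite{LS}, in the form of \cite[Theorem 2.5]{GS}.) The $\infty$-transportation distance between the uniform measure on the unit square and the empirical measure of $N \geq 2$ independent uniform points is at most $CN^{-1/2}(\log N)^{3/4}$, except with probability $C\exp(-(\log N)^{3/2}/C)$.
\item[b)] (Shor \cite{Shor}.) Give independent fair signs to $N$ independent uniform points of the unit square. Match as many negative points as possible to distinct positive points that lie above them and to their right. For large $N$, the expected number of unmatched points is at least $N^{1/2}(\log N)^{3/4}/C$.
\item[c)] (Bousquet \cite{Bousquet}.) Let $\xi$ be a Poisson process with finite intensity measure $\mu$. Let $F$ be the maximum of $\int f\,d\xi - \int f\,d\mu$ over a finite family of functions with $|f| \leq 1$ and $\int f^{2}d\mu \leq V$. Then, for $x>0$,
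\begin{equation*}
  \PP(F \geq \EE F + x) \leq \exp\Big(-\frac{x^{2}}{2V+4\EE F+2x/3}\Big).
\end{equation*}
\end{itemize}
Bousquet states c) for sums of independent, identically distributed terms. The Poisson form follows by taking $N$ independent points, each present with probability equal to the mass of $\mu$ divided by $N$, and letting $N \to \infty$.

\begin{lemma}\label{lem:up}
For every $\eta>0$ there is a constant $C_{\eta}$ such that, if $k \leq n/2$, then with high probability
\begin{equation*}
  \sqrt{\pi}\,\delta_{k} \leq \max\{ (1+\eta)(\log n)^{1/2},\ C_{\eta}(\log k)^{3/4} \}.
\end{equation*}
\end{lemma}

\begin{proof}
By symmetry, it is enough to exclude obstructions from $X'$ to $X$.

Suppose first that $k>n^{1/4}$. By a), with high probability $X$ and $X'$ are within transportation distance $M=C(\log n)^{3/4}$ of $\nu$ and $\nu'$ times area, respectively, where $\nu$ and $\nu'$ are within $(\log n/n)^{1/2}$ of $1$. For $S \subset X'$ we then have $\#S \leq \nu'|S^{+M}|$ and $X(S^{+3M}) \geq \nu|S^{+2M}|$. The isoperimetric inequality for the torus gives
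\begin{equation*}
  |S^{+2M}| \geq \min\{3n/4,\ (1+c_{1}M/\sqrt{n})|S^{+M}|\}
\end{equation*}
for an absolute constant $c_{1}>0$. Hence $X(S^{+3M}) \geq \min(n/2,\#S)$ for large $n$, and $\delta_{k} \leq 3M$.

Now suppose that $k \leq n^{1/4}$. Fix a small $\epsilon>0$, and let $r$ be given by
\begin{equation*}
  r = \max\{(1+\eta)(\log n/\pi)^{1/2},\ \epsilon^{-2}(\log k)^{3/4}\}.
\end{equation*}
We show that there is an $r$-obstruction of at most $k$ points with probability
\begin{equation}\label{eq:goal}
  O(n)\exp(-(1-C\epsilon)\pi r^{2}).
\end{equation}
This tends to $0$ if $\epsilon$ is small enough in terms of $\eta$.

Divide the torus into square cells of side $h \in [\epsilon r/2,\epsilon r]$, and put $r'=(1-3\epsilon)r$. For a non-empty union of cells $A$, let $B$ be the union of the cells that meet $A^{+r'}$. Write $a=|A|$, $b=|B|$ and $g=b-a$. If $A$ consists of the cells that meet a $2r$-connected obstruction $S$ of at most $k$ points, then $B \subset S^{+r}$, and so
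\begin{equation}\label{eq:AB}
  X(B) < X'(A).
\end{equation}
The set $B$ has diameter at most $2kr$. It therefore lies in a member $Q$ of a fixed family of $O(n/L^{2})$ squares, each a union of cells, with common side $L$ between $kr$ and $10kr$. For large $n$ we have $(\log L)^{3/4} \leq 2\epsilon^{2}r$. For any such pair $A \subset B \subset Q$, the Brunn--Minkowski inequality gives
\begin{equation}\label{eq:iso}
  \sqrt{b}-\sqrt{a} \geq \sqrt{\pi}\,r', \qquad g \geq \sqrt{\pi}\,r'(\sqrt{a}+\sqrt{b}).
\end{equation}

\noindent
1)\ Suppose that $g \leq r^{2}/\epsilon$. By (\ref{eq:iso}), the number of cells of $A$ is bounded in terms of $\epsilon$. Since $S$ is $2r$-connected, there are $O(n)$ possibilities for $A$. For each of them, (\ref{eq:AB}) has probability at most $\exp(-\pi r'^{2})$, by (\ref{eq:two}).
\medskip

\noindent
2)\ Suppose that $g>r^{2}/\epsilon$. The number $g$ is a multiple of $h^{2}$ and is at most $L^{2}$, so there are $O(n)$ pairs $(Q,g)$. Fix one, and set
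\begin{equation*}
  F = \max\ \big( X'(A)-a - X(B)+b \big),
\end{equation*}
where the maximum is over all $A$ with $B \subset Q$ and $b-a=g$. The relation (\ref{eq:AB}) implies that $F>g$.

We claim that $\EE F \leq C\epsilon g$. Every cell edge in the boundary of $A$ or of $B$ belongs to a cell of $B \setminus A$, so each boundary has at most $4g/h^{2}$ edges. Put $\nu = X(Q)/L^{2}$, and let $M$ be the $\infty$-transportation distance in $Q$ between $X \cap Q$ and $\nu$ times area. Only mass within $M$ of the boundary of $B$ can cross that boundary. Also $b \leq L\sqrt{b} \leq Lg/r'$, by (\ref{eq:iso}). Thus
\begin{equation*}
  |X(B)-b| \leq \frac{4g}{h^{2}}\,\nu\,(2Mh+\pi M^{2}) + |\nu-1|\frac{Lg}{r'},
\end{equation*}
simultaneously for all $B$ in the family. Conditioning on $X(Q)$ and using a) gives $\EE(\nu M^{2}) \leq C(\log L)^{3/2}$, and then $\EE(\nu M) \leq C(\log L)^{3/4}$ by the Cauchy--Schwarz inequality. Also $\EE|\nu-1| \leq 1/L$. The right side therefore has expectation at most $C\epsilon g$ for large $n$. The same argument applies to $|X'(A)-a|$, and the claim follows.

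Apply c) to $X'$ and $X$ on two disjoint copies of $Q$, with $f=1_{A}$ on the first copy and $f=-1_{B}$ on the second. By (\ref{eq:iso}),
\begin{equation*}
  2\int f^{2} = 2(a+b) = (\sqrt{a}+\sqrt{b})^{2}+(\sqrt{b}-\sqrt{a})^{2} \leq \frac{g^{2}}{\pi r'^{2}} + g.
\end{equation*}
Take $x = g-\EE F$. Since $\epsilon$ is small and $g>r^{2}/\epsilon$, we find that
\begin{equation*}
  \PP(F>g) \leq \exp\Big(-\frac{(1-C\epsilon)^{2}g^{2}}{g^{2}/(\pi r'^{2})+2g}\Big) \leq \exp(-(1-C\epsilon)\pi r^{2}).
\end{equation*}
This proves (\ref{eq:goal}).
\end{proof}

For the lower bounds, we start with a large disc and corrugate its boundary. A {\it lower set} in the unit square is a Borel set that is closed under decreasing either coordinate.

\begin{lemma}\label{lem:low}
Let $\xi$ be a Poisson process of intensity $\mu$ in the unit square, and let $D$ be the maximum of $\xi(A)-\mu|A|$ over all lower sets $A$. Then $D \geq \mu^{1/2}(\log \mu)^{3/4}/C$ with probability tending to $1$ as $\mu \to \infty$.
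\end{lemma}

\begin{proof}
The maximum is attained at the lower set generated by some of the points, and this set is bounded by a staircase.

Let $\xi'$ be an independent copy of $\xi$. Take the points of $\xi$ to be positive and those of $\xi'$ to be negative, and let $K$ be the number of unmatched points in b). By the deficiency form of Hall's theorem, the number of unmatched positive points is $\max_{A}(\xi(A)-\xi'(A))$. Hence
\begin{equation*}
  K \leq 2D + 2\max_{A}(\mu|A|-\xi'(A)) + |\#\xi-\#\xi'|.
\end{equation*}
Taking complements and rotating the square through a half turn shows that the maximum on the right has expectation $\EE D$. Thus $\EE K \leq 4\EE D+\sqrt{2\mu}$, and b) gives $\EE D \geq \mu^{1/2}(\log\mu)^{3/4}/C$ for large $\mu$.

Adding a point changes $D$ by at most $1$, so $D$ has variance at most $\mu$, by the Poincar\'e inequality for Poisson processes \cite{LP}. Now use Chebyshev's inequality.
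\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plane}]
Lemma \ref{lem:up} gives the upper bound in statement 1) and the ``if'' part of statement 2). For bounded $k$, the lower bound in statement 1) follows from $\delta_{k} \geq \delta_{1}$. By passing to subsequences, we can therefore assume that $k \to \infty$.

Fix $0<\tau \leq 1$, and put $N = \lceil 6/\tau \rceil$. Take a regular $N$-gon of perimeter $\sqrt{k}$, with sides of length $\ell = \sqrt{k}/N$. Let $Q_{i}$ be the rhombus that has the $i$th side as one diagonal, and whose other diagonal has length $\tau\ell$. Each rhombus lies in the sector that its side subtends at the centre, so the rhombi have disjoint interiors. Let $P$ be the part of the polygon outside the rhombi. Then
\begin{equation*}
  |P| = \frac{k}{4N}\Big(\cot\frac{\pi}{N}-\tau\Big) = \frac{k}{4\pi}(1-O(\tau^{2})),
\end{equation*}
and $P$ and the rhombi have total area less than $k/8$.

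Identify $Q_{i}$ affinely with the unit square, so that the origin is the inner vertex. A staircase becomes the graph of a $\tau$-Lipschitz function on the $i$th side that vanishes at both ends. Since $|Q_{i}| = \tau\ell^{2}/2$, Lemma \ref{lem:low} gives an absolute constant $c_{0}>0$ with the following property. With high probability, for every $i$ we have $X'(Q_{i}) \leq 2|Q_{i}|$, and there is a region $A_{i} \subset Q_{i}$, bounded on the outside by such a graph, with
\begin{equation}\label{eq:gain}
  X'(A_{i})-|A_{i}| \geq c_{0}\sqrt{\tau}\,\ell(\log k)^{3/4}.
\end{equation}
We choose $A_{i}$ as a function of $X' \cap Q_{i}$ alone, and set $A = P \cup A_{1} \cup \dots \cup A_{N}$.

Suppose that $r=o(\sqrt{k})$. Outside discs of radius $O(r)$ about the vertices of the polygon, each point of $A^{+r} \setminus A$ lies over one of the graphs, at height at most $r\sqrt{1+\tau^{2}}$ above it. Hence $|A^{+r} \setminus A| \leq (1+\tau^{2})r\sqrt{k}$ for large $k$. Write
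\begin{equation*}
  T_{1} = X'(P)-X(P), \qquad T_{2} = X(A^{+r} \setminus P) - |A^{+r} \setminus P|.
\end{equation*}
When (\ref{eq:gain}) holds for all $i$, we have
\begin{equation}\label{eq:excess}
  X'(A)-X(A^{+r}) \geq T_{1}-T_{2} + \sqrt{k}\,\big(c_{0}\sqrt{\tau}(\log k)^{3/4} - (1+\tau^{2})r\big).
\end{equation}
Given the points in $P$ and the points of $X'$ in the rhombi, $T_{2}$ has mean $0$ and variance at most $k$. If the right side of (\ref{eq:excess}) is positive and $X'(P) \leq 2|P|$, then $X' \cap A$ is an $r$-obstruction with at most $k$ points.
\medskip

\noindent
1)\ Take $\tau=1$ and $r = c_{0}(\log k)^{3/4}/4$. The variables $T_{1}/\sqrt{k}$ and $T_{2}/\sqrt{k}$ are bounded in probability, and $X'(P) \leq 2|P|$ with high probability. Thus $\delta_{k}>r$ with high probability. Together with $\delta_{k} \geq \delta_{1}$, this proves the lower bound in statement 1).
\medskip

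\noindent
2)\ Suppose that $\log k \geq \lambda(\log n)^{2/3}$ along a subsequence, where $\lambda>0$. Since $\delta_{k}$ is monotone in $k$, we can assume that $k = \lfloor \exp(\lambda(\log n)^{2/3}) \rfloor$. Take $\tau<1$ and
\begin{equation*}
  z = (1-\tau^{2})(\log n)^{1/2}, \qquad \sqrt{\pi}\,r = (1+\tau^{2})(\log n)^{1/2}.
\end{equation*}
Consider the events
\begin{equation*}
  |P|+z\sqrt{|P|} \leq X'(P) \leq 2|P|, \qquad X(P) \leq |P|-z\sqrt{|P|}.
\end{equation*}
We have $z \to \infty$ and $z = o(\sqrt{|P|})$. Stirling's formula, summed over $\lfloor \sqrt{|P|} \rfloor$ consecutive values, shows that each event has probability at least $\exp(-(1+o(1))z^{2}/2)$. They are independent of each other and of the conditions on the rhombi. Given all of these, $T_{2} \leq 2\sqrt{k}$ with probability at least $3/4$. All the conditions therefore hold together with probability at least $n^{-(1-\tau^{2})^{2}-o(1)}$.

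In that case $T_{1} \geq z\sqrt{k/\pi}\,(1-O(\tau^{2}))$, and the right side of (\ref{eq:excess}) is at least
\begin{equation*}
  (k\log n)^{1/2}\big(c_{0}\lambda^{3/4}\sqrt{\tau} - C\tau^{2} - o(1)\big).
\end{equation*}
Fix $\tau$ so small that this is positive for large $n$.

The construction involves only the points in a disc of radius $\sqrt{k}$, and the torus contains $n^{1-o(1)}$ disjoint discs of that radius. With high probability it succeeds in one of them. Then $\sqrt{\pi}\,\delta_{k} > (1+\tau^{2})(\log n)^{1/2}$, so that $\delta_{k}/\delta_{1}$ does not tend to $1$.
\end{proof}

\end{document}
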